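\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,fullpage,times}
\usepackage[colorlinks,linkcolor=black,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\RR}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\centers}{\mathsf{centers}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\oi}{\omega_{\mathrm{init}}}

\title{\textbf{Lasting Benign Overfitting and the Grokking Time\\ in ReLU Networks for XOR Cluster Data}}
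\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A two-layer ReLU network trained by gradient descent (GD) on noisy XOR cluster data first memorizes its training set and only later generalizes. Xu, Wang, Frei, Vardi and Hu proved this for the first $\sqrt n$ steps on $n$ samples, and asked what happens afterwards. We show that benign overfitting lasts for all time, while the training loss tends to zero. The result holds for every label noise rate below $1/2$. For cluster means of norm $\|\mu\|$ in dimension $p$, it needs the ratio $\rho^2=n\|\mu\|^4/p$ to be only polylogarithmic in $n$, in place of $n^{2.02}$. This condition is optimal up to logarithmic factors, and at fixed confidence the exponent of the eventual test error $\exp(-\Omega(\rho^2))$ is optimal up to a constant. We also locate the transition: for networks of moderate width, generalization arrives after about $\log n/\log\rho^2$ steps, so the period of catastrophic overfitting can be arbitrarily long. The proofs treat early training as an exploration process on the samples, and then identify a fixed set of neurons that never lose the features they have learned.
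\end{abstract}

\section{Introduction}

A model that reproduces every label of a noisy training set is traditionally expected to predict poorly. Neural networks depart from this expectation in two well-known ways:
\begin{itemize}
\item \textbf{Benign overfitting} \cite{BLLT20}: the model interpolates the noisy labels, yet its test error is close to the best possible.
\item \textbf{Grokking} \cite{Pow22}: test accuracy stays at chance level for some time after interpolation, and then rises.
\end{itemize}

Xu, Wang, Frei, Vardi and Hu \cite{XWFVH24} established both for two-layer ReLU networks trained by gradient descent (GD) on XOR cluster data. Here one class consists of Gaussian clusters at $\pm\mu_1\in\RR^p$, the other of clusters at $\pm\mu_2$, and labels are flipped with probability $\eta$. They showed that the network interpolates its $n$ samples for $1\le t\le\sqrt n$, is at chance level at step $t=1$, and generalizes for $Cn^{0.01}\le t\le\sqrt n$. With their step size, the training loss at step $\sqrt n$ is still $\log 2-o(1)$. Their theorem therefore does not say whether the learned features survive the minimization of the loss, and they pose this as an open problem. It also certifies poor generalization at one step only, and requires a small noise rate and a strong signal.

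We resolve these points for the same data, network and algorithm. Let $\rho^2=n\|\mu\|^4/p$.
(i) \textbf{Lasting benign overfitting:} the network interpolates at every step $t\ge1$, its loss tends to zero, and once it generalizes it does so forever. This holds for every $\eta<1/2$, as soon as $\rho$ is polylogarithmic in $n$.
(ii) \textbf{The grokking time:} generalization occurs within about $\log n/\log\rho^2$ steps and, for width at most $n^{1/4}$, no sooner.
Table~\ref{tab} compares the two theorems.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
 & \cite[Theorem 3.1]{XWFVH24} & Theorem~\ref{thm:main}\\
\midrule
Training horizon & $t\le\sqrt n$ & all $t$\\
Chance-level test error & $t=1$ & $t=1$; $t\lesssim\log n/\log\rho^2$ if $m\le n^{1/4}$\\
Generalization from step & $Cn^{0.01}$ & $O(1+\log n/\log\rho^2)$\\
Eventual test error & $\exp(-\Omega(n^{-0.01}\rho^2))$ & $\exp(-\Omega(\rho^2))$\\
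Signal & $\rho^2\gtrsim n^{2.02}$ & $\rho^2\ge\operatorname{polylog}n$\\
Dimension & $p\gtrsim n^2\|\mu\|^2$ & $p\ge\max\{n\|\mu\|^2,n^2\}\operatorname{polylog}n$\\
Label noise & small constant & any $\eta<1/2$\\
Width & $m\gtrsim n^{0.02}$ & $m\ge\operatorname{polylog}n$\\
\bottomrule
\end{tabular}
\caption{The right column is at a fixed confidence level. Another choice of parameters in Theorem~\ref{thm:main} gives failure probability $n^{-\Omega(1)}$ and contains the earlier theorem.}
\label{tab}
\end{table}

Two obstacles have to be overcome. First, when $\|\mu\|^2\ll\sqrt p$, noise rather than signal decides whether a given sample activates a neuron after the first step. We show that the small bias in these decisions is multiplied by roughly $\rho$ at each step. Second, later in training the logistic loss puts more weight on samples that activate fewer neurons, and this pulls neurons away from their clusters. We show that a set of neurons, identifiable at the end of the early phase, withstands this pull forever.

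\subsection{Additional Related Work}

\paragraph{Benign overfitting.} Mixtures with a linear Bayes classifier have been treated for linear models \cite{CL21}, fully connected networks \cite{FCB22,XG23,KGMMN24} and convolutional networks \cite{CCBG22,KCCG23}. From this literature we borrow the expansion of the weights in the training samples and the idea of bounding ratios of loss derivatives. Kou, Chen and Gu \cite{KCG23} study the implicit bias of GD for ReLU networks on nearly orthogonal data as $t\to\infty$. Meng, Zou and Cao \cite{MZC24} find the threshold $n\|\mu\|^4\asymp p$ for convolutional networks on XOR-type data. In their model the signal occupies a noiseless patch of its own, so noise does not decide whether the signal activates a filter. Our comparison of the loss derivatives with explicit sequences is in the spirit of their virtual sequences.

\paragraph{Grokking.} Grokking has been proved with large initialization and weight decay \cite{Lyu24}, in ridge regression \cite{XVS26}, and in solvable statistical models \cite{GD26}. Xu, Ni, Wang and Hu \cite{XNWH25} remove the delay on an XOR task by transferring an embedding from a smaller model. To our knowledge, \cite{XWFVH24} has remained the strongest published result on grokking and benign overfitting in the setting studied here.

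\paragraph{Feature learning for XOR distributions.} Frei, Chatterji and Bartlett \cite{FCB23} showed that GD amplifies the random correlations between initial neurons and XOR clusters, for a strong signal and with early stopping. Glasgow \cite{Gla24} and Braun and Imaizumi \cite{BI26} analyze SGD with fresh batches on Boolean and Gaussian XOR. Like them, we linearize the loss at first, so that the neurons decouple. From \cite{XWFVH24} we take three observations: a sample whose label matches a neuron's sign keeps that neuron active, the initial activation imbalance selects a neuron's cluster, and the network is nearly linear after one step.

\section{Preliminaries}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|R\|_\infty$ for the largest absolute row sum of a matrix. The indicator is $\I(\cdot)$, the standard normal upper tail is $\bar\Phi$, and $[n]=\{1,\dots,n\}$. The \emph{variation} of a real sequence $(z^t)$ is the absolute value of its first term plus $\sum_t|z^{t+1}-z^t|$. The symbols $O,\Omega,\Theta$ hide universal constants, and $n$ is assumed to exceed a universal constant.

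\subsection{Data Generation Setting}
Fix orthogonal $\mu_1,\mu_2\in\RR^p$ of common norm $\|\mu\|$. Put $\centers=\{\pm\mu_1,\pm\mu_2\}$, $y_{\pm\mu_1}=1$ and $y_{\pm\mu_2}=-1$.

\begin{definition}[XOR cluster data]
Draw $\bar x$ uniformly from $\centers$ and, independently, $\xi\sim N(0,I_p)$. Then $P_{\rm clean}$ is the law of $(\bar x+\xi,y_{\bar x})$. The law $P$ is obtained by flipping the label independently with probability $\eta$.
\end{definition}
The training samples $(x_i,y_i)$, $i\in[n]$, are i.i.d.\ from $P$, and we write $x_i=\bar x_i+\xi_i$.

\subsection{Neural Network, Loss Function, and Training Procedure}
With $\phi(z)=\max\{z,0\}$, the network and its training loss are
\[
f(x;W)=\sum_{j=1}^m a_j\phi(\ip{w_j}{x}),\qquad
\widehat{\mathcal L}(W)=\frac1n\sum_{i=1}^n\log\big(1+e^{-y_if(x_i;W)}\big).
\]
The weights $a_j\sim\mathrm{Unif}\{\pm1/\sqrt m\}$ and $w_j^{(0)}\sim N(0,\oi^2I_p)$ are drawn independently. Only the first layer is trained, by $W^{(t+1)}=W^{(t)}-\alpha\nabla\widehat{\mathcal L}(W^{(t)})$ with $\phi'(z)=\I(z>0)$. The test error is $\err(W)=\P_{(x,y)\sim P_{\rm clean}}(yf(x;W)\le0)$.

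\section{Main Results}

Let $C_0$ and $C\ge2C_0$ be large universal constants. We assume that, for some integer $L\ge\log n$:
\begin{enumerate}[label=(A\arabic*)]
\item Signal: $\rho^2:=n\|\mu\|^4/p\ge L^C$.
\item Dimension: $p\ge L^C\max\{n\|\mu\|^2,n^2\}$.
\item Label noise: $\eta\le1/2-1/L$.
\item Step size: $\alpha\le1/(np)$.
\item Initialization: $0<\oi nm\le\alpha$.
\item Width and sample size: $m,n\ge L^C$.
\end{enumerate}
The main case is $L=\lceil\log n\rceil$; a larger $L$ permits a smaller failure probability. Up to logarithmic factors, (A1) and (A2) are the usual conditions for benign overfitting on two linearly separable clusters \cite{CL21,FCB22}. As in \cite{XWFVH24}, (A5) makes the first update larger than the initial weights. Define
\[
T_-=\frac{\log n}{\log(L^{C_0}\rho^2)},\qquad T_+=\frac{\log n}{\log(L^{-C_0}\rho^2)} .
\]

\begin{theorem}\label{thm:main}
Assume (A1)--(A6) and let $\delta\in[1/L,1/2]$. The following hold together with probability $1-O(\delta)$ over the data and the initialization.
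\begin{enumerate}[label=(\alph*)]
\item For all $t\ge1$, we have $y_if(x_i;W^{(t)})>0$ for every $i\in[n]$, and $\widehat{\mathcal L}(W^{(t)})=\Theta\big(1/(1+\alpha pt/n)\big)$.
\item We have $|\err(W^{(1)})-\frac12|\le\frac1L$. If $m\le n^{1/4}$, then $\err(W^{(t)})\ge\frac12-\frac1L$ for all $1\le t\le T_-$.
\item For all $t\ge T_++\delta^{-C_0}$,
\[
\err(W^{(t)})\le\exp\Big(-\delta^{C_0}\Big(1-\frac{T_+}{t}\Big)^2\,\frac{n\|\mu\|^4}{p}\Big).
\]
\end{enumerate}
\end{theorem}

The bound in (c) is always at most $\exp(-\rho^2/L^{C_0+2})$. Thus (a) and (c) give benign overfitting with no upper limit on $t$. The assumptions of \cite{XWFVH24} imply (A1)--(A6) with $L=\lfloor n^c\rfloor$ for a small constant $c>0$, and also $T_+\le1/2$. Taking $\delta=1/L$ then recovers their theorem, without the restriction $t\le\sqrt n$.

Parts (b) and (c) determine the grokking time. Take $L=\lceil\log n\rceil$ and $m\le n^{1/4}$, and let $t_{\rm grok}$ be the first $t\ge1$ with test error below $1/4$. If $\log\log n\ll\log\rho\ll\log n$, then $T_+\to\infty$ and $T_+/T_-\to1$. Letting $\delta\to0$ slowly gives
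\[
t_{\rm grok}=(1+o(1))\,\frac{\log n}{\log(n\|\mu\|^4/p)}\qquad\text{with probability }1-o(1).
\]
For polylogarithmic $\rho$ we get $t_{\rm grok}=\Theta(\log n/\log\log n)$ in the same way, since $T_+\le3T_-$.

The next statement, a routine consequence of rotation invariance, shows that (A1) is optimal up to the factor $L^C$. It also shows that the exponent in (c) has the optimal order for fixed $\delta$ and $t\ge2T_+$.

\begin{proposition}\label{prop:lower}
Assume only $\|\mu\|\ge1$ and $p\ge Cn$. With probability $1-e^{-\Omega(n)}$ the data have the following property. For any $t,m,\alpha,\oi$, with probability at least $1/2$ over the initialization, $\err(W^{(t)})\ge\frac14\bar\Phi(4\rho)$.
\end{proposition}

\section{Proof Sketch}\label{sec:sketch}

This section states the main lemmas, and the appendix proves them in full. Assumptions (A1)--(A6) are in force throughout. Set
\[
q=\delta^{k_1},\qquad\beta=L^{-k_2},\qquad\eps=L^{-C/4},\qquad T_0=\lceil T_+\rceil+2 .
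\]
The constants $k_1,k_2,C_0,C$ are chosen in this order, each sufficiently large, and hidden constants do not depend on them. In particular $\beta\le q^4L^{-4}$, $\eps\le\beta^{200}$ and $T_0\le L/2$. The assumptions give
\begin{equation}\label{eq:small}
\max\Big\{\frac1\rho,\ \frac{n}{\sqrt p},\ \frac{n\|\mu\|^2}{p},\ \frac1{\|\mu\|},\ \frac1{\sqrt n},\ \frac1{\sqrt m}\Big\}\le\eps^2,\qquad n\|\mu\|^2=\rho\sqrt{np}.
\end{equation}

We rescale the weights. Let $\sigma_j=\sgn(a_j)$ and
\[
v_j^t=\frac{2n\sqrt m}{\alpha}w_j^{(t)},\quad b_{ij}^t=\I(\ip{v_j^t}{x_i}>0),\quad g_i^t=\frac{2}{1+e^{y_if(x_i;W^{(t)})}},\quad\lambda_{ij}^t=\sum_{s<t}g_i^sb_{ij}^s .
\]
Let $\gamma_j^t\in\RR^n$ have entries $\gamma_{ij}^t=\sigma_jy_i\lambda_{ij}^t$. Then GD reads
\begin{equation}\label{eq:gd}
v_j^t=v_j^0+\sum_i\gamma_{ij}^tx_i,\qquad f(x;W^{(t)})=\frac{\alpha}{2n}F_t(x),\qquad F_t(x):=\frac1m\sum_j\sigma_j\phi(\ip{v_j^t}{x}).
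\end{equation}
We also use
\[
\kappa=\frac{\alpha p}{2n}\le\frac1{2n^2},\quad h_t=\frac1{1+\kappa t},\quad\Lambda_t=\sum_{s<t}h_s,\quad A_i^t=\frac1m\sum_{j:\sigma_j=y_i}b_{ij}^t,\quad U_j^t(\nu)=\frac{\ip{v_j^t}{\nu}}{n\|\mu\|^2}.
\]
The samples fall into eight \emph{groups} $\cI_{\nu,y}=\{i:\bar x_i=\nu,\ y_i=y\}$. The clean and noisy groups of the cluster $\nu$ are $\cC_\nu=\cI_{\nu,y_\nu}$ and $\cN_\nu=\cI_{\nu,-y_\nu}$. Put $\theta_{\nu,y}=1-\eta$ if $y=y_\nu$, and $\theta_{\nu,y}=\eta$ otherwise. Finally, define $n\times n$ matrices by
\[
R_{ki}=\ip{x_k}{x_i}/p-\I(i=k),\qquad E_{ki}=\ip{\xi_k}{x_i}-p\,\I(i=k).
\]

\subsection{Properties of the Training Data and Random Initialization}

\begin{lemma}[Data and initial weights]\label{lem:data}
With probability $1-O(\delta)$, the following hold for all $i,k,j,y$, all $\nu\in\centers$ and all groups $\cI$.
\begin{enumerate}[label=(B\arabic*)]
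\item $\big||\cI_{\nu,y}|-\theta_{\nu,y}n/4\big|\le L\sqrt n$.
\item $|\ip{\xi_i}{\nu}|\le L\|\mu\|$ and $|\sum_{i\in\cI}\ip{\xi_i}{\nu}|\le L\sqrt n\|\mu\|$.
\item $\|x_i\|,\|\xi_i\|\le2\sqrt p$, \ $\|E\|=O(\sqrt{np})$ and $|pR_{ki}-E_{ki}|\le2\|\mu\|^2$. Moreover $\|R\|\le3n\|\mu\|^2/p$ and $\|R\|_F,\|R\|_\infty\le\eps$.
\item $|\sum_iy_i\ip{x_i}{\nu}|=O(\sqrt{n\log(1/\delta)}\,\|\mu\|^2)$.
\item $\|v_j^0\|\le\sqrt p$, \ $A_i^0\ge1/5$, and $|\ip{v_j^0}{z}|\le\|z\|$ for $z\in\{x_i,\xi_i,\nu\}$.
\end{enumerate}
\end{lemma}

Early in training $g_i^t\approx1$. Once a sample activates a neuron, it is added to the weight at every step if its label matches the neuron's sign, and is subtracted once otherwise. For a neuron with sign $\sigma$ and initial weight $v^0$, we therefore define recursively the \emph{exploration process}
\begin{equation}\label{eq:explore}
\hat v^t=v^0+\sum_{i:y_i=\sigma}(t-\tau_i)_+\,x_i-\sum_{i:y_i=-\sigma}\I(\tau_i<t)\,x_i,\qquad\tau_i=\inf\{t\ge0:\ip{\hat v^t}{x_i}>0\}.
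\end{equation}
A sample has no effect on this process until it activates the neuron. The samples not yet used are therefore independent Gaussians conditioned on a cone, although GD reuses the data. This is the principle of deferred decisions, familiar from bootstrap percolation \cite{JLTV12}.

Put $u_0(\nu)=\ip{v^0}{\nu}/\|v^0\|$ and $u_t(\nu)=\ip{\hat v^t}{\nu}/\sqrt{np}$ for $t\ge1$. A neuron is \emph{regular} if its process satisfies the concentration estimates (R1)--(R4) of Appendix~\ref{app:init}. It is \emph{good} if, in addition, $|u_1(\nu)|\ge\beta\rho/\sqrt n$ for all $\nu\in\centers$. A good neuron is \emph{$\nu$-aligned} if $\sigma=y_\nu$ and $u_1(\nu)>0$.

\begin{lemma}[Interaction of data and initial weights]\label{lem:inter}
With probability $1-O(\delta)$, all but $O(\beta m)$ neurons are good, at least $qm$ neurons are $\nu$-aligned for each $\nu\in\centers$, and, if $m\le n^{1/4}$, every neuron is regular.
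\end{lemma}

\begin{definition}
A \emph{good run} is an outcome for which the conclusions of Lemmas~\ref{lem:data} and~\ref{lem:inter} hold.
\end{definition}

\subsection{Proof Sketch for Theorem~\ref{thm:main}}

\subsubsection{Overfitting at Every Step}
For $t\ge L$ and a sign $\sigma$, define
\[
\Gamma_i^t=\sum_{L\le s<t}g_i^s,\qquad\underline\Gamma_\sigma^t=\sum_{L\le s<t}\ \min_{k:y_k=\sigma}g_k^s,\qquad m_\sigma=|\{j:\sigma_j=\sigma\}|,\qquad\bar A_i=\frac{mA_i^L}{m_{y_i}} .
\]
Thus $\bar A_i$ is the fraction of the neurons of sign $y_i$ that sample $i$ activates at time $L$.

\begin{lemma}[The whole trajectory]\label{lem:traj}
Under a good run, the following hold for all $i$, $j$ and $t\ge0$.
\begin{enumerate}[label=(C\arabic*)]
\item If $\sigma_j=y_i$, then $b_{ij}^t$ is nondecreasing in $t$. Otherwise $\lambda_{ij}^t\le3+\max_{s\le t}|(R\gamma_j^s)_i|\le3+20\eps\Lambda_t$.
\item $h_t/2\le g_i^t\le20h_t$ and $g_i^t=1+O(\kappa(t+1))$. If $t\ge1$, then $y_if(x_i;W^{(t)})>0$.
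\item $g_i^t/h_t=\psi_i^t+d_i^t$, where $(\psi_i^t)_t$ has variation $O(1)$ and $\|d^t\|=O(\sqrt n(\|R\|+\kappa))$.
\item If $t\ge L$, then $\underline\Gamma_{y_i}^t\le\Gamma_i^t\le(1+O(\eps))\,\underline\Gamma_{y_i}^t/\bar A_i$.
\end{enumerate}
\end{lemma}

Part (a) of the theorem follows from (C2). The analysis in \cite{XWFVH24} needs all ratios $g_i^t/g_k^t$ to be close to one, which limits its horizon. We use (C4) instead. It bounds the total future weight of each sample in terms of the activation pattern at time $L$.

\subsubsection{Multi-Step Amplification}
An overlap $u_t(\nu)\ll1$ shifts the activation probabilities of the clusters $\pm\nu$ by about $\pm u_t$. The resulting imbalance gives $|u_{t+1}|\approx\rho|u_t|$. Starting from $|u_1|\approx\rho/\sqrt n$, the overlap needs about $\log n/\log\rho^2$ steps to reach order one. If $\sigma=y_\nu$, its sign is preserved and the neuron commits to one cluster. If $\sigma=-y_\nu$, its sign alternates, both clusters are used up, and their contributions cancel.

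\begin{lemma}[Early phase]\label{lem:early}
There is a universal $c_1\in(0,1)$ such that, under a good run, for each $\nu\in\centers$:
\begin{enumerate}[label=(D\arabic*)]
\item If $j$ is $\nu$-aligned, then $U_j^t(\nu)\ge c_1(t-T_0)$ for $T_0<t\le L$. At time $L$ it is active on all of $\cC_\nu$, and inactive on at least $c_1n$ samples of $\cC_{-\nu}$.
\item If $j$ is good and $\sigma_j=-y_\nu$, then $|U_j^t(\nu)|\le3$ for $1\le t\le L$. At time $L$ it is inactive on at most $2\beta n$ samples of $\cN_\nu\cup\cN_{-\nu}$.
\end{enumerate}
\end{lemma}

\subsubsection{Generalization for All Time}
A $\nu$-aligned neuron drifts towards $\nu$ because it ignores part of $\cC_{-\nu}$. Activation is irreversible, so over an infinite horizon noise could erode the ignored set one sample at a time. A maximal inequality rules this out.

\begin{lemma}[Noise over an infinite horizon]\label{lem:noise}
Under a good run, for each $j$, at most $\eps n$ indices $k$ satisfy $\sup_{t\ge1}|(E\gamma_j^t)_k|/\Lambda_t\ge\sqrt\eps\,n\|\mu\|^2$.
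\end{lemma}

The loss may also reweight the samples against the neuron. By (C4), the relative weight of sample $i$ is at worst $1/\bar A_i$. The drift of neuron $j$ is therefore bounded below in terms of the score
\begin{equation}\label{eq:score}
s_j=\frac1n\sum_{i\in\cC_{-\nu}}\Big(1-\frac{b_{ij}^L}{\bar A_i}\Big),
\end{equation}
which does not depend on time. The scores of the neurons of sign $y_\nu$ sum to exactly zero, and those of the $(-\nu)$-aligned neurons are negative. Hence many $\nu$-aligned neurons have a positive score, and these stay aligned.

\begin{lemma}[Features persist]\label{lem:late}
Let $\zeta=c_1q^2/4$. Under a good run, for each $\nu\in\centers$ there are at least $\zeta m$ neurons of sign $y_\nu$ with $U_j^t(\nu)\ge\zeta\Lambda_t/4$ for all $t\ge L$. Every good neuron of sign $-y_\nu$ has $|U_j^t(\nu)|=O(1+\beta\Lambda_t)$ for all $t\ge L$.
\end{lemma}

The margin at each cluster center is thus of order $q^4n\|\mu\|^2\Lambda_t$ at least, while the weights have norm $O(\sqrt{np}\,\Lambda_t)$. Gaussian concentration gives part (c).

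\section{Discussion}
On XOR cluster data, the features that GD finds in its first few steps survive the entire minimization of the logistic loss. This remains true with nearly half of the labels flipped and with a signal close to the weakest possible. The delay before generalization is the time needed to amplify an imbalance of relative size $n^{-1/2}$ by a factor of about $\rho$ per step.

Several questions remain. We have not optimized the powers of $L$, and do not know whether a large constant $\rho$ suffices. The restriction $m\le n^{1/4}$ in part (b) comes from a union bound and may be unnecessary. We also still need near-orthogonal data and an initialization that is small relative to the step size. The sign alternation behind (D2) is an effect of discrete steps, so gradient flow may behave differently.

\appendix
\section{Appendix}
Appendices~\ref{app:data} and~\ref{app:init} show that a good run is likely. Appendix~\ref{app:traj} analyzes the trajectory, and Appendix~\ref{app:main} proves the main results. The general inequalities we use are collected in Appendix~\ref{app:prob}.

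\subsection{Properties of the training data}\label{app:data}

\begin{proof}[Proof of Lemma~\ref{lem:data}]
Hoeffding's inequality and Gaussian tail bounds give (B1) and (B2), with failure probability $O(ne^{-L^2/2})$. The variables $y_i\ip{x_i}{\nu}/\|\mu\|^2$ are i.i.d., symmetric and $O(1)$-sub-Gaussian, which gives (B4) with failure probability $O(\delta)$.

Let $\Xi$ have rows $\xi_i$. With probability $1-2e^{-n}$ we have $\|\Xi\Xi^\top-pI\|=O(\sqrt{np})$ \cite[Theorem 4.6.1]{Ver18}. The rest of $E$ has entries $\ip{\xi_k}{\bar x_i}$, so its norm is at most $nL\|\mu\|\le\sqrt{np}$. Also $pR_{ki}-E_{ki}=\ip{\bar x_k}{x_i}$ is at most $2\|\mu\|^2$ in absolute value. Hence
\[
p\|R\|\le\|E\|+2n\|\mu\|^2,\qquad p\max\{\|R\|_F,\|R\|_\infty\}\le\sqrt n\|E\|+2n\|\mu\|^2,
\]
and (B3) follows from \eqref{eq:small}.

By (A5), the coordinates of $v_j^0$ have variance at most $4/m$. Given the data, $mA_i^0\sim\mathrm{Bin}(m,1/4)$. So each of the $O(nm)$ inequalities in (B5) fails with probability $e^{-\Omega(m)}$, and (A6) completes the proof.
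\end{proof}

\subsection{Properties of the initial weights and activation patterns}\label{app:init}

Fix a neuron and its process \eqref{eq:explore}. Let $\xi\sim N(0,I_p)$ be independent of everything else, and define
\[
\cK_t=\{x:\ip{\hat v^s}{x}\le0\text{ for }0\le s\le t\},\qquad P_t(z)=\P_\xi(z+\xi\in\cK_t),\qquad\cK_{-1}=\RR^p .
\]
Almost surely $v^0$ is outside the span of the data, so $\hat v^t\ne0$ and $P_t>0$. The neuron is \emph{regular} if the following hold for all $0\le t\le L$, all $\nu\in\centers$ and all groups $\cI=\cI_{\nu',y}$.
\begin{enumerate}[label=(R\arabic*)]
\item $|u_0(\nu)|\le n^{-1/2}$, and the projection of $v^0$ on the span of the data has norm at most $\eps\|v^0\|$.
\item The count $n_t=|\{i\in\cI:\tau_i>t\}|$ satisfies $\big|n_t-|\cI|P_t(\nu')\big|\le2L^2\sqrt n$.
\item If $P_t(\nu')\ge1/n$, then $\bar z=\E_\xi[\ip{\xi}{\nu}\mid\nu'+\xi\in\cK_t]$ satisfies $|\bar z|\le L\|\mu\|$ and
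\[
\Big|\sum_{i\in\cI:\tau_i>t}(\ip{\xi_i}{\nu}-\bar z)\Big|\le L^2\sqrt n\|\mu\| .
\]
\item If $\tau_i\ge t$, then $|\ip{\hat v^t}{x_i}|>n^{-1.4}\|\hat v^t\|$ and $|\ip{\hat v^t}{\xi_i}|\le L\|\hat v^t\|$.
\end{enumerate}

\begin{lemma}\label{lem:regular}
Over the data and the initialization, a given neuron is regular with probability at least $1-n^{-1/3}$.
\end{lemma}
\begin{proof}
The direction of $v^0$ is uniform and independent of the data. Concentration on the sphere and Markov's inequality bound the failure probability of (R1) by $4e^{-p/(2n\|\mu\|^2)}+n/(p\eps^2)\le1/n$.

Let $\cF_t$ be generated by $\sigma$, $v^0$, all $(\bar x_i,y_i)$, and the triples $(i,\tau_i,x_i)$ with $\tau_i<t$. It determines $\hat v^0,\dots,\hat v^t$. Given values of these variables, the only constraint they place on the remaining samples is that each lies in $\cK_{t-1}$. So, given $\cF_t$, the samples with $\tau_i\ge t$ are independent, with laws $N(\bar x_i,I_p)$ conditioned on $\cK_{t-1}$.

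In particular, given $\cF_t$, we have $n_t\sim\mathrm{Bin}(n_{t-1},r_t)$, where $r_t=P_t(\nu')/P_{t-1}(\nu')\le1$ and $n_{-1}=|\cI|$. Thus $|n_t-r_tn_{t-1}|\le L\sqrt n$, except with probability $2e^{-2L^2}$. Summing these errors gives (R2).

For (R3), condition on $\cF_{t+1}$. A standard normal variable conditioned on an event of probability at least $1/n$ has sub-Gaussian norm $O(\sqrt{\log n})$. This bounds $\bar z$, and the sum exceeds its bound with probability $e^{-\Omega(L^3)}$.

On $\{\tau_i\ge t\}$, the vector $\hat v^t$ equals the one obtained by running the process without sample $i$, which is independent of $(\bar x_i,\xi_i)$. So (R4) fails for a given pair $(i,t)$ with probability at most $n^{-1.4}+2e^{-L^2/2}$. The total failure probability is $O(Ln^{-0.4})\le n^{-1/3}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inter}]
By Lemma~\ref{lem:regular} and Markov's inequality, at most $\beta m$ neurons are irregular, except with probability $n^{-1/3}/\beta\le\delta$. If $m\le n^{1/4}$, all are regular, except with probability $n^{-1/12}\le\delta$.

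Now fix data satisfying (B1)--(B4), and put $\chi_i=y_i\ip{x_i}{\nu}/\|\mu\|^2$. Then $|\chi_i|\le2$ and $\sum_i\chi_i^2=\Theta(n)$. The variables $D_j=\sum_ib_{ij}^0\chi_i$ are i.i.d.\ and independent of the signs. Under (B5), neuron $j$ has $u_1(\nu)=\frac\rho n(\sigma_jD_j+O(1))$.

Up to scaling, $(\ip{v_j^0}{x_i})_i\sim N(0,I+R)$. The Kullback--Leibler divergence of this law from $N(0,I)$ is at most $\|R\|_F^2$. By Pinsker's inequality, $(b_{ij}^0)_i$ is within total variation distance $\eps$ of independent fair bits. By the Berry--Esseen theorem, the distribution function of $D_j$ is then within $O(\eps)$ of a normal one with mean $\frac12\sum_i\chi_i=O(\sqrt{n\log(1/\delta)})$ and variance $\Theta(n)$. Therefore, for $k_1$ large,
\[
\P(|D_j|<2\beta\sqrt n)=O(\beta),\qquad\P(\sigma_j=y_\nu,\ \sigma_jD_j\ge\sqrt n)\ge\delta^{O(1)}-O(\eps)\ge2q .
\]
The empirical frequencies of these events are within $\beta$ of their probabilities, except with probability $O(e^{-2m\beta^2})$. Since $\beta\le q/L$, the lemma follows.
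\end{proof}

\subsection{Trajectory Analysis of the Neurons}\label{app:traj}
Throughout this subsection we assume a good run.

\subsubsection{Proof of Lemma~\ref{lem:traj}}
Let $z_{ij}^t=\ip{v_j^t}{x_i}/p$, so that $|z_{ij}^0|\le\eps$. By \eqref{eq:gd},
\begin{equation}\label{eq:z}
z_{ij}^t=z_{ij}^0+\sigma_jy_i\lambda_{ij}^t+(R\gamma_j^t)_i,\qquad z_{ij}^{t+1}-z_{ij}^t=\sigma_jy_ig_i^tb_{ij}^t+r_{ij}^t,
\end{equation}
where $r_j^t=R(\gamma_j^{t+1}-\gamma_j^t)$. Define
\[
M_i^t=\frac\kappa m\sum_{j:\sigma_j=y_i}\phi(z_{ij}^t),\qquad Q_i^t=\frac{1+e^{M_i^t}}2 .
\]
We prove $h_t/2\le g_i^t\le20h_t$ by induction on $t\ge0$. Suppose it holds at all times $s<t$. For these $s$ we have $|r_{ij}^s|\le20\eps h_s<g_i^s$ and $\|r_j^s\|\le20\sqrt n\|R\|h_s$.

By \eqref{eq:z}, an active pair with $\sigma_j=y_i$ stays active. So $A_i^s$ is nondecreasing and at least $1/5$. If $\sigma_j\ne y_i$, then $z_{ij}^s$ decreases when it is positive, and otherwise rises by at most $20\eps$. So it never exceeds $20\eps$, and for $s\le t$,
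\begin{equation}\label{eq:margin}
M_i^s-20\eps\kappa\le y_if(x_i;W^{(s)})\le M_i^s,\qquad g_i^sQ_i^s=1+O(\kappa).
\end{equation}
For $s<t$, summing \eqref{eq:z} over the neurons of sign $y_i$ gives
\begin{equation}\label{eq:M}
M_i^{s+1}-M_i^s=\kappa g_i^s(A_i^s+e_i^s),\qquad|e_i^s|\le\frac1{mg_i^s}\sum_j|r_{ij}^s| .
\end{equation}
Here $|e_i^s|\le40\eps$ and $\|e^s\|\le40\sqrt n\|R\|$. Since $g_i^s\le2$, the increments of $M_i$ are positive and $O(\kappa)$. By \eqref{eq:margin} and \eqref{eq:M},
\[
Q_i^{s+1}-Q_i^s=\kappa\big(\vartheta_i^s+O(|e_i^s|+\kappa)\big),\qquad\vartheta_i^s:=\frac{A_i^s}{1+e^{-M_i^s}}\in[\tfrac1{10},1],
\]
and $\vartheta_i^s$ is nondecreasing in $s$. As $Q_i^0=1+O(\kappa)$, we obtain
\[
h_tQ_i^t=\pi_i^t+O\Big(\kappa+\kappa h_t\sum_{s<t}|e_i^s|\Big),\qquad\pi_i^t:=h_t\Big(1+\kappa\sum_{s<t}\vartheta_i^s\Big)\in[\tfrac1{10},1].
\]
Since $\kappa h_tt\le1$, this and \eqref{eq:margin} give $g_i^t/h_t=1/\pi_i^t+d_i^t$, with $|d_i^t|=O(\eps)$ and $\|d^t\|=O(\sqrt n(\|R\|+\kappa))$. This closes the induction.

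\textbf{(C1).} Monotonicity was shown above. Suppose $\sigma_j\ne y_i$ and $\lambda_{ij}^t>0$, and let $s<t$ be the last time with $b_{ij}^s=1$. Then \eqref{eq:z} gives $\lambda_{ij}^s<\eps+|(R\gamma_j^s)_i|$, and $\lambda_{ij}^t\le\lambda_{ij}^s+2$. The entries of $\gamma_j^s$ are at most $20\Lambda_s$ in absolute value, which gives the second bound.

\textbf{(C2).} By \eqref{eq:M}, $M_i^t=O(\kappa(t+1))$, and $M_i^t\ge M_i^1\ge\kappa/12$ for $t\ge1$. Now use \eqref{eq:margin}.

\textbf{(C3).} For $t\ge1$ we have $\pi_i^t=h_t+(1-h_t)\cdot\frac1t\sum_{s<t}\vartheta_i^s$, a sum of two bounded monotone sequences. So $\psi_i^t=1/\pi_i^t$ has variation $O(1)$.

\textbf{(C4).} The lower bound holds by definition. Let $\sigma=y_i$, and put $\widetilde M_k^s=M_k^s-M_k^L$ for samples $k$ with label $\sigma$. Let $k$ maximize $\widetilde M_k^{s+1}$. All $M_l^L$ are $O(\kappa L)$, so $M_k^s\ge M_l^s-O(\kappa L)$ for every $l$ with label $\sigma$. By \eqref{eq:margin}, $g_k^s\le(1+O(\eps))\min_lg_l^s$. By \eqref{eq:M} and $m_\sigma\ge m/5$, step $s$ therefore raises $\max_k\widetilde M_k$ by at most $(1+O(\eps))\kappa\frac{m_\sigma}m\min_lg_l^s$. Summing over $L\le s<t$ gives
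\[
\kappa(A_i^L-40\eps)\Gamma_i^t\le\widetilde M_i^t\le(1+O(\eps))\,\kappa\frac{m_\sigma}m\,\underline\Gamma_\sigma^t ,
\]
which is the upper bound. \qed

\subsubsection{The recursion for the overlap}
Fix a regular neuron. By (R1), (R2) and (B1), at least $n/5$ samples of each label have $\tau_i=0$. With (B3) and (B5), this gives
\begin{equation}\label{eq:norm}
\tfrac12\sqrt{np}\le\|\hat v^t\|\le2L\sqrt{np}\qquad(1\le t\le L).
\end{equation}
Let $Z_0=\ip{v^0}{\xi}/\|v^0\|$ and $Z_s=\ip{\hat v^s}{\xi}/\sqrt{np}$ for $s\ge1$. Define
\[
\Pi_t(z_0,\dots,z_t)=\P_\xi(Z_s\le z_s\text{ for }0\le s\le t),\qquad\text{so that}\quad P_t(\nu)=\Pi_t(-u_0(\nu),\dots,-u_t(\nu)).
\]
The last identity holds for any vector $\nu$.

\begin{lemma}\label{lem:gauss}
There is a universal $c_0\in(0,1)$ such that, for $t\le L$:
\begin{enumerate}[label=(\roman*)]
\item $\Pi_t$ is nondecreasing and $1$-Lipschitz in each argument;
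\item $\Pi_t\ge c_0$ when all arguments are at least $-1$;
\item $\Pi_t(0,\dots,0,z)-\Pi_t(0,\dots,0,-z)\ge\beta z$ for $t\ge1$ and $0\le z\le\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:norm}, each $Z_s$ has density at most $1$, which gives (i).

Let $G_r$ (respectively $H_r$) be the sum of $\ip{x_i}{\xi}/\sqrt{np}$ over the samples with $\tau_i=r$ and $y_i=\sigma$ (respectively $y_i=-\sigma$). With $\omega=\|v^0\|/\sqrt{np}\le1$,
\[
Z_s=\omega Z_0+\sum_{0\le r<s}\big[(s-r)G_r-H_r\big]\qquad(s\ge1).
\]
Consider the vector $(Z_0,(G_r,H_r)_{r<L})$, omitting empty sums. Let $\Sigma$ be the diagonal matrix with entry $1$ for $Z_0$ and, for each other coordinate, its number of summands divided by $n$. By (B3) and (R1), the covariance of the vector lies between $(1-3\eps)\Sigma$ and $(1+3\eps)\Sigma$. Its density is therefore at least $(\frac{1-3\eps}{1+3\eps})^{L+1}\ge\frac12$ times that of $N(0,(1-3\eps)\Sigma)$. Both (ii) and (iii) are lower bounds on the probability of an event. So, at the cost of a factor $2$, we may assume that the coordinates are independent. The variances of all the $G_r$ and $H_r$ then sum to at most $1$, and those of $Z_0,G_0,H_0$ lie in $[1/6,1]$.

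(ii) By Kolmogorov's inequality, with probability at least $7/9$ all partial sums of $(G_r)_{r\ge1}$ and of $(H_r)_{r\ge0}$ lie in $[-3,3]$. Independently, $Z_0\le-1$ and $G_0\le-7$ with constant probability. Since $\sum_{r<s}(s-r)G_r=\sum_{k<s}\sum_{r\le k}G_r$, we then have $Z_s\le-4s+3\le-1$ for all $s\ge1$.

(iii) We must bound $\P(Z_s\le0\text{ for }s<t,\ |Z_t|<z)$ from below. For $1\le s<t$,
\begin{equation}\label{eq:bridge}
\frac{Z_t}t-\frac{Z_s}s=\Big(\frac1s-\frac1t\Big)\Big[-\omega Z_0+\sum_{0\le r<s}(rG_r+H_r)\Big]+\frac1t\sum_{s\le r<t}\big[(t-r)G_r-H_r\big],
\end{equation}
which does not involve $G_0$. Consider the three events that, for all $1\le s<t$,
\[
\sum_{1\le r<s}rG_r\ge-\frac1L,\qquad\sum_{s\le r<t}(t-r)G_r\ge-\frac1L,\qquad\sum_{s\le r<t}H_r\le\frac1L .
\]
Each family of sums is distributed as a Brownian motion sampled at times in $[0,L^2]$. By the reflection principle, each event has probability $\Omega(L^{-2})$. The first two are increasing in $(G_r)$ and the third is independent of them. By Harris's inequality, all three hold with probability $\Omega(L^{-6})$.

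Put $B=4\sqrt{\log L}$. Discarding probability at most $4L^{-8}$, we may also require that all partial sums of $(G_r)_{r\ge1}$ and $(H_r)_{r\ge1}$ lie in $[-B,B]$. Finally, require $Z_0\in[-1,0]$ and $H_0\in[B+4,B+5]$. The resulting event has probability $L^{-O(1)}$ and is independent of $G_0$.

On this event \eqref{eq:bridge} is at least $3/t^2-2/(tL)\ge1/t^2$. Hence $|Z_t|<z\le1/L$ forces $Z_s\le0$ for all $s<t$. Moreover, $Z_t/t-G_0$ does not involve $G_0$ and is $O(B)$ on the event. So $|Z_t|<z$ asks $G_0$ to lie in an interval of length $2z/t$ on which its density is at least $L^{-O(1)}$. This proves (iii) for $k_2$ large.
\end{proof}

Fix $\nu\in\centers$ and abbreviate
\[
u_t=u_t(\nu),\qquad S_t=\sum_{0\le s\le t}|u_s|,\qquad\bar u_t=\min\{|u_t|,\beta\},\qquad\Delta_t=P_t(-\nu)-P_t(\nu),\qquad\theta=\theta_{\nu,\sigma}.
\]
Lemma~\ref{lem:gauss} gives, the second inequality for $t\ge1$,
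\begin{equation}\label{eq:Delta}
|\Delta_t|\le2S_t,\qquad\sgn(u_t)\Delta_t\ge\beta\bar u_t-2S_{t-1}.
\end{equation}

\begin{lemma}\label{lem:rec}
For a regular neuron and $0\le t<L$,
\begin{equation}\label{eq:rec}
u_{t+1}=\frac\rho4\Big[(2\theta-1)\Delta_t+\theta\sum_{s<t}\Delta_s+e_t\Big],\qquad|e_t|\le\frac{L^4}{\sqrt n}+\eps\min\{S_t,1\}.
\end{equation}
\end{lemma}
\begin{proof}
Let $X_s^y=\sum_{i:y_i=y,\,\tau_i\le s}\ip{x_i}{\nu}$. By \eqref{eq:explore},
\[
\ip{\hat v^{t+1}}{\nu}=\ip{v^0}{\nu}+\sum_{s\le t}X_s^\sigma-X_t^{-\sigma}.
\]
By (B1) and (R2), the centers $\bar x_i$ contribute $\|\mu\|^2(\theta_{\nu,y}n\Delta_s/4+O(L^2\sqrt n))$ to $X_s^y$. For the noise, we claim that every group $\cI=\cI_{\nu',y}$ satisfies
\[
\Big|\sum_{i\in\cI:\tau_i>s}\ip{\xi_i}{\nu}\Big|\le nS_s+O(L^3\sqrt n\|\mu\|).
\]
If $P_s(\nu')<1/n$, the sum has $O(L^2\sqrt n)$ terms by (R2), and (B2) applies. Otherwise use (R2), (R3) and the identity $P_s(\nu')\bar z=\frac{d}{dr}P_s(\nu'+r\nu)|_{r=0}$. By Lemma~\ref{lem:gauss}(i), this derivative is at most $S_s$ in absolute value, which proves the claim.

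By (B2), the same bound holds for the sum over $\tau_i\le s$, which is also at most $nL\|\mu\|$. Therefore
\[
\frac{X_s^y}{n\|\mu\|^2}=\frac{\theta_{\nu,y}\Delta_s}4+O\Big(\frac{L^2}{\sqrt n}+\frac{L}{\|\mu\|}\min\{S_s,1\}\Big).
\]
Summing at most $L+1$ such terms and using (B5) and \eqref{eq:small} gives \eqref{eq:rec}.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:early}}\label{app:early}
Fix a good neuron and $\nu\in\centers$. We analyze its exploration process, and then show that GD follows it.

\paragraph{Step 1: amplification.} Since $|u_1|\ge\beta\rho/\sqrt n$, Lemma~\ref{lem:rec} gives $|e_t|\le2\eps\min\{S_t,1\}$ for $t\ge1$. Call a time $1\le t<L$ \emph{dominant} if $S_{t-1}\le\beta^2\bar u_t$. Time $1$ is dominant by (R1). At a dominant time, \eqref{eq:Delta} gives
\begin{equation}\label{eq:dom}
\sgn(u_t)\Delta_t\ge\frac{\beta\bar u_t}2,\qquad\sum_{s<t}|\Delta_s|\le2L\beta^2\bar u_t,\qquad|e_t|\le\frac{4\eps\bar u_t}\beta .
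\end{equation}
As $|2\theta-1|\ge2/L$, the first term of \eqref{eq:rec} dominates, and
\begin{equation}\label{eq:amp}
\sgn(u_{t+1})=\sgn\big((2\theta-1)u_t\big),\qquad|u_{t+1}|\ge\rho\beta^2\bar u_t .
\end{equation}
Let $t_*$ be the first $t\ge1$ with $|u_t|>\beta^4$. If $t<t_*$ is dominant, then $S_t\le2|u_t|\le\beta^2\bar u_{t+1}$, so dominance passes to $t+1$. Thus $|u_t|\ge(\rho\beta^2)^t/\sqrt n$ for $1\le t\le\min\{t_*,L\}$. For $C_0\ge4k_2$ this forces $t_*\le\lceil T_+\rceil=T_0-2$, and $t_*$ is dominant. Replacing $\nu$ by $-\nu$ if necessary, assume $u_{t_*}>0$. Then \eqref{eq:dom} and \eqref{eq:amp} give
\begin{equation}\label{eq:star}
\sum_{s\le t_*}\Delta_s\ge0,\qquad\sum_{s\le t_*}|\Delta_s|\le2,\qquad|u_{t_*+1}|\ge\rho\beta^6\ge L^3 .
\end{equation}
By (R4), \eqref{eq:norm} and a Gaussian tail bound, for $1\le t\le L$ and either sign,
\begin{equation}\label{eq:sat}
\pm u_t\ge L^3\quad\Longrightarrow\quad P_t(\pm\nu)\le1/n\ \text{ and }\ \tau_i\le t\text{ whenever }\bar x_i=\pm\nu .
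\end{equation}

\paragraph{Step 2: the case $\sigma=y_\nu$.} Here $\theta>1/2$, so $u_1,\dots,u_{t_*+1}$ are all positive and the neuron is $\nu$-aligned. Let $t_*<t<L$, and suppose that $u_s\ge\rho\beta^6$ for $t_*<s\le t$. For these $s$, \eqref{eq:sat} and Lemma~\ref{lem:gauss}(ii) give $\Delta_s\ge c_0/2$. By \eqref{eq:rec} and \eqref{eq:star},
\[
u_{t+1}\ge\frac\rho4\Big[\frac{c_0}L+\frac{c_0}4(t-1-t_*)-2\eps\Big]\ge\max\Big\{\rho\beta^6,\ \frac{c_0\rho}{16}(t+1-T_0)\Big\}.
\]
By induction this holds for all $t_*<t<L$. Every sample of $\cC_\nu$ has $\tau_i\le L$, by \eqref{eq:sat}. Also $P_L(-\nu)\ge c_0$, so by (R2) and (B1) at least $c_0n/9$ samples of $\cC_{-\nu}$ have $\tau_i>L$.

\paragraph{Step 3: the case $\sigma=-y_\nu$.} Now $\theta<1/2$, so $u_{t_*+1}\le-L^3$ and $P_{t_*+1}(-\nu)\le1/n$. If $P_{t_*+1}(\nu)>\beta$, then $\Delta_{t_*+1}\le-\beta/2$. In that case \eqref{eq:rec} and \eqref{eq:star} give $u_{t_*+2}\ge\frac\rho4(\beta/L-2\eps)\ge L^3$, and so $P_{t_*+2}(\nu)\le1/n$. In either case $P_s(\pm\nu)\le\beta$ for $s\ge t_*+2$. Hence $\sum_{s\le L}|\Delta_s|\le3+\beta L$, and $|u_t|\le2\rho$ for $1\le t\le L$. By (R2), at most $2\beta n$ samples of the clusters $\pm\nu$ have $\tau_i>L$.

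\paragraph{Step 4: GD follows the process.} Dropping the index $j$, we claim that for $t\le L$,
\begin{equation}\label{eq:pattern}
b_k^t=\I(t\ge\tau_k)\ \text{ if }y_k=\sigma,\qquad b_k^t=\I(t=\tau_k)\ \text{ if }y_k=-\sigma .
\end{equation}
This is clear for $t=0$. If it holds before time $t\ge1$, then (C2) gives
\begin{equation}\label{eq:couple}
v^t-\hat v^t=\sum_{i:\tau_i<t}r_ix_i\quad\text{with}\quad|r_i|=O(L^2/n^2).
\end{equation}
If $\tau_k<t$, then $\lambda_k^t\ge1/2$, while the other terms in the first identity of \eqref{eq:z} are $O(\eps L)$. So $z_k^t$ has the sign of $\sigma y_k$, as required. If $\tau_k\ge t$, then (B3) gives
\[
|\ip{v^t-\hat v^t}{x_k}|=O\big(L^2n^{-2}(\sqrt n+\rho)\big)\sqrt{np},
\]
and it suffices to show that $|\ip{\hat v^t}{x_k}|$ is larger. When $\rho\le n^{0.55}$, this follows from (R4) and \eqref{eq:norm}. Note that this case uses only that the neuron is regular.

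When $\rho>n^{0.55}$, apply Steps 1--3 with $\nu=\pm\bar x_k$. Then $|u_1|\ge L^3$ and $t_*=1$. In the case of Step 3, \eqref{eq:sat} gives $t\le\tau_k\le2$. So in both cases $|u_t|\ge\beta\rho/\sqrt n$. By (R4), $|\ip{\hat v^t}{x_k}|\ge(\beta\rho/\sqrt n-2L^2)\sqrt{np}$, which is again larger. This proves \eqref{eq:pattern}.

Finally, \eqref{eq:couple} gives
\begin{equation}\label{eq:Uu}
U^t(\nu)=u_t(\nu)/\rho+O(L^2/n^2)\qquad(1\le t\le L).
\end{equation}
Steps 2 and 3 now yield (D1) and (D2) with $c_1=c_0/20$. \qed

\subsubsection{Proof of Lemma~\ref{lem:noise}}
Drop the index $j$, and let $V_k=\sup_{t\ge1}|(E\gamma^t)_k|/\Lambda_t$. This is finite by (C2). Write
\[
\frac{\gamma^t}{\Lambda_t}=\sum_{s<t}\frac{h_s}{\Lambda_t}\varphi^s-\chi^t+r^t,\qquad\varphi_i^s=\I(y_i=\sigma)\,b_i^s\psi_i^s,\qquad\chi_i^t=\I(y_i\ne\sigma)\frac{\min\{\lambda_i^t,3\}}{\Lambda_t},
\]
which defines $r^t$. By (C1) and (C3), every coordinate of $\varphi$ and of $\chi$ is a product of sequences of variation $O(1)$, and so has variation $O(1)$.

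On the coordinates with $y_i=\sigma$, the vector $r^t$ is a convex combination of the vectors $(b_i^sd_i^s)_i$. On the others, (C1) and (B3) give $|r_i^t|\le(V_i+40n\|\mu\|^2)/p$. Thus
\[
\sup_t\|r^t\|\le\|V\|/p+O\big(n^{3/2}\|\mu\|^2/p+1\big).
\]
The weights $h_s/\Lambda_t$ sum to one, so $V_k\le\sup_s|(E\varphi^s)_k|+\sup_t|(E\chi^t)_k|+\|E\|\sup_t\|r^t\|$. Lemma~\ref{lem:max} and $\sqrt n\|E\|=O(n\sqrt p)$ give
\[
\|V\|\le O(n\sqrt p)\big(\log n+\|V\|/p+n^{3/2}\|\mu\|^2/p\big).
\]
Since $n/\sqrt p\le\eps^2$, the middle term can be moved to the left. By \eqref{eq:small},
\[
\|V\|=O\Big(\frac{\log n}\rho+\frac n{\sqrt p}\Big)n^{3/2}\|\mu\|^2\le\eps\,n^{3/2}\|\mu\|^2 .
\]
So at most $\eps n$ coordinates of $V$ can reach $\sqrt\eps\,n\|\mu\|^2$. \qed

\subsubsection{Proof of Lemma~\ref{lem:late}}
Fix $\nu$ and write $U_j^t=U_j^t(\nu)$. By (B2), $\ip{x_i}{\nu}/\|\mu\|^2$ is within $\eps$ of $\pm1$ if $\bar x_i=\pm\nu$, and within $\eps$ of $0$ otherwise. Using $\lambda_{ij}^t\le20\Lambda_t$, and (C1) for the samples with $y_i\ne\sigma_j$, we get for $t\ge L$
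\begin{equation}\label{eq:drift}
\Big|U_j^t-U_j^L-\frac1n\sum_{i\in\cI_{\nu,\sigma_j}}(\lambda_{ij}^t-\lambda_{ij}^L)+\frac1n\sum_{i\in\cI_{-\nu,\sigma_j}}(\lambda_{ij}^t-\lambda_{ij}^L)\Big|\le3+O(\eps\Lambda_t).
\end{equation}
In these sums, $\lambda_{ij}^t-\lambda_{ij}^L=\Gamma_i^t$ whenever $b_{ij}^L=1$. By (B1), the sizes of the two groups differ by at most $\eps n$.

\paragraph{Choice of the neurons.} Consider the scores \eqref{eq:score} of the neurons of sign $y_\nu$. They are at most $1$, and they sum to zero by the definition of $\bar A_i$. At least $qm$ of these neurons are $\nu$-aligned, so (D1) gives $\frac1n\sum_{i\in\cC_{-\nu}}(1-\bar A_i)\ge c_1q$. A $(-\nu)$-aligned neuron is active on all of $\cC_{-\nu}$, so its score is
\[
\frac1n\sum_{i\in\cC_{-\nu}}\Big(1-\frac1{\bar A_i}\Big)\le-c_1q .
\]
There are at least $qm$ such neurons, and only $O(\beta m)$ neurons are not good. Hence the scores of the $\nu$-aligned neurons sum to at least $c_1q^2m-O(\beta m)\ge2\zeta m$. It follows that at least $\zeta m$ of them have $s_j\ge\zeta$.

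\paragraph{These neurons stay aligned.} Fix such a $j$. By (D1), $U_j^L-3\ge c_1L/4\ge\zeta\Lambda_L$. Let $t>L$, and assume inductively that $U_j^s\ge\zeta\Lambda_s/4$ for $L\le s<t$. Suppose that $k\in\cC_{-\nu}$ activates $j$ for the first time at some $s\in(L,t)$. Then $\gamma_{kj}^s=0$, and
\[
0<\ip{v_j^s}{x_k}=-n\|\mu\|^2U_j^s+\ip{v_j^0}{\xi_k}+(E\gamma_j^s)_k .
\]
Hence $(E\gamma_j^s)_k/\Lambda_s\ge\zeta n\|\mu\|^2/4-2\sqrt p\ge\sqrt\eps\,n\|\mu\|^2$. By Lemma~\ref{lem:noise} there are at most $\eps n$ such $k$, and they contribute $O(\eps\Lambda_t)$ to \eqref{eq:drift}. By (D1), (C4) and (C2),
\begin{align*}
U_j^t&\ge U_j^L-3+\frac1n\sum_{i\in\cC_\nu}\Gamma_i^t-\frac1n\sum_{i\in\cC_{-\nu}}b_{ij}^L\Gamma_i^t-O(\eps\Lambda_t)\\
&\ge\zeta\Lambda_L+s_j\underline\Gamma_{y_\nu}^t-O(\eps\Lambda_t)\ \ge\ \zeta\Lambda_L+\frac\zeta2(\Lambda_t-\Lambda_L)-O(\eps\Lambda_t)\ \ge\ \frac{\zeta\Lambda_t}4 .
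\end{align*}
This completes the induction.

\paragraph{Neurons of sign $-y_\nu$.} For these neurons the groups in \eqref{eq:drift} are $\cN_{\pm\nu}$. Averaging (D2) over the neurons of this sign gives $\frac1n\sum_{i\in\cN_\nu\cup\cN_{-\nu}}(1-\bar A_i)=O(\beta)$. Since $\bar A_i\ge1/5$, (C4) yields
\[
\frac1n\sum_{i\in\cN_\nu\cup\cN_{-\nu}}\big|\Gamma_i^t-\underline\Gamma_{-y_\nu}^t\big|=O(\beta\Lambda_t).
\]
For a good neuron, (D2) therefore lets us replace every $\lambda_{ij}^t-\lambda_{ij}^L$ in \eqref{eq:drift} by $\underline\Gamma_{-y_\nu}^t$, at a total cost of $O(\beta\Lambda_t)$. The two sums then cancel up to $O(\eps\Lambda_t)$. As $|U_j^L|\le3$, we get $|U_j^t|=O(1+\beta\Lambda_t)$. \qed

\subsection{Proof of the Main Theorem}\label{app:main}
A good run has probability $1-O(\delta)$. Every claim below is deterministic under a good run, except the two-sided bound at $t=1$.

\subsubsection{Part (a): Overfitting}
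Interpolation is part of (C2). For $z\ge0$ we have $\log(1+e^{-z})=\Theta(1/(1+e^z))$, so (C2) also gives $\widehat{\mathcal L}(W^{(t)})=\Theta(h_t)$. \qed

\subsubsection{Part (c): Generalization}
Let $t\ge T_++\delta^{-C_0}$, and put $\varrho=1-T_0/t$. Since $T_0\le T_++3$, we have $t-T_0\ge(t-T_+)/2\ge1$. Hence $\varrho\ge\frac12(1-T_+/t)$ and $\varrho\ge1/L$. Also $\frac12\min\{t,n^2\}\le\Lambda_t\le t$, so
\begin{equation}\label{eq:rL}
\varrho\Lambda_t\ge\tfrac14\min\{t-T_0,n^2\}\ge\delta^{-C_0}/8 .
\end{equation}
By (C2), (B3) and (B5), every neuron has $|U_j^t(\nu)|=O(\Lambda_t)$ and $\|v_j^t\|=O(\sqrt{np}\,\Lambda_t)$.

Fix $\nu\in\centers$. Apply Lemma~\ref{lem:early} if $t\le L$, and Lemma~\ref{lem:late} otherwise. In both cases
\[
\frac{y_\nu F_t(\nu)}{n\|\mu\|^2}=\frac1m\sum_jy_\nu\sigma_j\phi(U_j^t(\nu))\ge\Omega(q^4\varrho\Lambda_t)-O(1+\beta\Lambda_t)=\Omega(q^4\varrho\Lambda_t).
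\]
The last step uses \eqref{eq:rL} with $C_0$ large, and $\beta\le q^4\varrho/L^3$. Next,
\[
|F_t(\nu+\xi)-F_t(\nu)|\le\frac1m\sum_j|\ip{v_j^t}{\xi}| .
\]
As a function of $\xi\sim N(0,I_p)$, the right side has mean and Lipschitz constant at most $\max_j\|v_j^t\|$. The ratio $X=y_\nu F_t(\nu)/\max_j\|v_j^t\|$ is $\Omega(q^4\varrho\rho)$, and in particular $X\ge2$. Gaussian concentration gives
\[
\P_\xi\big(y_\nu F_t(\nu+\xi)\le0\big)\le e^{-X^2/8}\le\exp\big(-\delta^{C_0}(1-T_+/t)^2\rho^2\big)
\]
for $C_0$ large, since $\delta\le1/2$. Averaging over $\nu$ proves (c). \qed

\subsubsection{Part (b): Test Accuracy before Grokking}

\paragraph{The first step.} The law $P_{\rm clean}$ is invariant under $(x,y)\mapsto(-x,y)$. If $F_1(x)F_1(-x)<0$, exactly one of these two points is misclassified. Hence
\begin{equation}\label{eq:odd}
|\err(W^{(1)})-\tfrac12|\le\P_x\big(F_1(x)F_1(-x)\ge0\big).
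\end{equation}
Fix $x\ne0$, and let the data and the initialization be random. The variables $\chi_i=y_i\ip{x_i}{x}$ are i.i.d.\ and symmetric, with some variance $s^2\ge\|x\|^2$ and third absolute moment $O(s^3)$. By the Berry--Esseen theorem, $Y=\frac12\sum_i\chi_i$ satisfies $\P(|Y|\le\eps s\sqrt n)=O(\eps)$.

Given the data, the variables $Y_j=\sum_ib_{ij}^0\chi_i$ are i.i.d.\ with mean $Y$, and independent of the signs $\sigma_j$. For $i\ne k$, the covariance of $b_{ij}^0$ and $b_{kj}^0$ is $\frac1{2\pi}\arcsin\frac{\ip{x_i}{x_k}}{\|x_i\|\|x_k\|}$. Under (B3) this is at most $|R_{ik}|$ in absolute value, so $\operatorname{Var}(Y_j)\le\sum_i\chi_i^2$. Under a good run, (C2) gives
\[
|\ip{v_j^1}{x}-\sigma_jY_j|\le|\ip{v_j^0}{x}|+O(\kappa)\sum_i|\chi_i|,
\]
and the right side has expectation $O(s/\sqrt m+s/n)$. Now
\[
F_1(x)-F_1(-x)=\frac1m\sum_j\sigma_j\ip{v_j^1}{x},\qquad F_1(x)+F_1(-x)=\frac1m\sum_j\sigma_j|\ip{v_j^1}{x}| .
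\]
Given data satisfying (B3), both $\frac1m\sum_jY_j-Y$ and $\frac1m\sum_j\sigma_j|Y_j|$ have second moment at most $(Y^2+\sum_i\chi_i^2)/m$. Therefore $D=|F_1(x)-F_1(-x)-Y|+|F_1(x)+F_1(-x)|$ satisfies
\[
\E[D\,\I(\text{good run})]=O(s\sqrt{n/m}+s/n)=O(\eps^2s\sqrt n).
\]
If $D<|Y|$, then $F_1(x)F_1(-x)<0$. So the probability of a good run with $F_1(x)F_1(-x)\ge0$ is $O(\eps)$, uniformly in $x$. By Fubini's theorem and Markov's inequality, the probability of a good run on which the right side of \eqref{eq:odd} exceeds $1/L$ is $O(L\eps)\le\delta$.

\paragraph{The plateau.} Let $m\le n^{1/4}$ and $1\le t\le T_-$. Then every neuron is regular and $\rho\le\sqrt n$, so \eqref{eq:Uu} holds for every neuron. By \eqref{eq:Delta} and \eqref{eq:rec}, the quantity $S_t+n^{-1/2}$ grows by a factor of at most $\rho L^4$ per step. Thus $|u_t|\le2(\rho L^4)^t/\sqrt n\le L^{-2}$ for $C_0\ge14$, and
\[
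|\ip{v_j^t}{\nu}|\le2L^{-2}\sqrt{np}\qquad\text{for all }j\text{ and all }\nu\in\centers .
\]
Let $z=8L^{-2}(np)^{-1/2}\sum_ky_kx_k$, so that $\|z\|\le16L^{-2}$. By (B3), $y_i\ip{x_i}{\sum_ky_kx_k}\ge(1-\eps)p$ for every $i$. A regular neuron has $\sum_i\lambda_{ij}^t\ge\sum_ig_i^0b_{ij}^0\ge n/3$. With (B5), these give
\[
\sigma_j\ip{v_j^t}{z}\ge2L^{-2}\sqrt{np}\ge|\ip{v_j^t}{\nu}| .
\]
Each term $\sigma_j\phi(\ip{v_j^t}{x})$ is a nondecreasing function of $\sigma_j\ip{v_j^t}{x}$. Hence $F_t(\xi-z)\le F_t(\xi+\nu)\le F_t(\xi+z)$ for every $\xi$. The total variation distance between $N(\pm z,I_p)$ and $N(0,I_p)$ is at most $\|z\|$, so
\[
\P_\xi\big(y_\nu F_t(\nu+\xi)>0\big)\le\P_\xi\big(y_\nu F_t(\xi)>0\big)+16L^{-2}.
\]
Averaging over $\nu$, the test accuracy is at most $\frac12+16L^{-2}\le\frac12+\frac1L$. \qed

\subsubsection{Proof of Proposition~\ref{prop:lower}}
Let $J$ be the orthogonal projection on the span of the data. With probability $1-e^{-\Omega(n)}$, we have $\sum_i\ip{x_i}{\mu_k}^2\le6n\|\mu\|^4$ for $k=1,2$, and the Gram matrix of the data is at least $\frac p2I$. For the latter, apply \cite[Theorem 4.6.1]{Ver18} to the components orthogonal to $\mu_1$ and $\mu_2$. On this event $\|J\mu_k\|^2\le12\rho^2$.

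Choose an orthogonal map $H$ that fixes the span of the data pointwise and makes $H(I-J)\mu_2$ and $(I-J)\mu_1$ point in the same direction. Since $\|\mu_1\|=\|\mu_2\|$, and $(a-b)^2\le|a^2-b^2|$ for $a,b\ge0$,
\[
\|\mu_1-H\mu_2\|^2\le\|J\mu_1-J\mu_2\|^2+\max_k\|J\mu_k\|^2\le(8\rho)^2 .
\]
The two error probabilities of any test between $N(\mu_1,I_p)$ and $N(H\mu_2,I_p)$ therefore sum to at least $2\bar\Phi(4\rho)$. Since $f(Hx;W)=f(x;H^\top W)$, every $W$ satisfies
\[
\max\{\err(W),\err(H^\top W)\}\ge\tfrac14\bar\Phi(4\rho).
\]
Finally, $H^\top W^{(t)}$ is the GD iterate started from $H^\top W^{(0)}$. Given the data and the second layer, it has the same law as $W^{(t)}$, and the claim follows. \qed

\subsection{Probability Lemmas}\label{app:prob}
Besides elementary tail bounds, we used three classical facts.
\begin{itemize}
\item \emph{Berry--Esseen.} If $X_i$ are independent and centered with total variance $s^2$, then the distribution function of $\sum_iX_i/s$ is uniformly within $O(s^{-3}\sum_i\E|X_i|^3)$ of the standard normal one.
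\item \emph{Harris's inequality.} Two increasing events of independent real random variables are nonnegatively correlated.
\item \emph{Gaussian concentration.} If $G$ is $1$-Lipschitz and $\xi\sim N(0,I_p)$, then $\P(G(\xi)\ge\E G(\xi)+r)\le e^{-r^2/2}$ for $r\ge0$.
\end{itemize}
The last lemma is deterministic. Its proof is the dyadic argument of the Rademacher--Menshov inequality.

\begin{lemma}\label{lem:max}
Let $E$ be an $n\times n$ matrix, and let $(\varphi^t)_{t\ge0}$ be a sequence in $\RR^n$ in which each coordinate has variation at most $B$. Then
\[
\Big(\sum_k\sup_t\,(E\varphi^t)_k^2\Big)^{1/2}\le(\lceil\log_2n\rceil+2)\,B\sqrt n\,\|E\| .
\]
\end{lemma}
\begin{proof}
By monotone convergence it suffices to treat a finite sequence. Join $0,\varphi^0,\varphi^1,\dots$ by segments. This path has $\ell_1$-length at most $nB$; parametrize it by $[0,1]$ at constant $\ell_1$-speed. Write $\varphi(I)$ for its increment over an interval $I$, and let $\ell=\lceil\log_2n\rceil$.

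Every interval $[0,s]$ splits into at most one dyadic interval of each level $0,\dots,\ell$ and a remainder of length at most $1/n$. The increment over the remainder has norm at most $B$, so it contributes at most $B\|E\|$ to each coordinate. For the dyadic intervals $I$ of any one level,
\[
\sum_k\max_I\,(E\varphi(I))_k^2\le\|E\|^2\sum_I\|\varphi(I)\|^2\le\|E\|^2\sum_i\Big(\sum_I|\varphi_i(I)|\Big)^2\le\|E\|^2nB^2 .
\]
The triangle inequality over the $\ell+1$ levels and the remainder completes the proof.
\end{proof}

\end{document}
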